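# Sufficient Conditions for Exact Convex Relaxation of AC Optimal Power Flow in Radial Networks with Export Congestion and Curtailable Generation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives conditions under which the second order cone program (SOCP) relaxation of ac optimal power flow (OPF) has zero gap even when reverse power flow reaches the line limits. The network is radial and single-phase, the cost of substation power is non-decreasing, and the linearized voltages respect the upper limits. The first condition contains that of Huang, Wu, Wang and Zhao as a special case. Beyond that case it requires curtailable net generation whose cost does not rise under curtailment, a half-plane condition on the linearized flows, and inequalities on the impedances. It puts no further bound on active reverse flow and, under a price condition, admits simultaneous active and reactive reverse flow. For curtailable problems without reactive reverse flow, one family of impedance inequalities is necessary and sufficient for exactness under all choices of limits. A second condition replaces this family by $R/X\le 8$, a 10% bound on a voltage drop index, and margins on the load-side limits behind exporting lines.**

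***Index Terms*—AC optimal power flow, convex relaxation, curtailment, distribution network, electric vehicle (EV), reverse power flow, second order cone program.**

## Nomenclature

*Sets*

| | |
|---|---|
| $\mathcal N^+$ | Nodes other than the root 0. Line $i$ joins node $i$ to its parent $\pi(i)$. |
| $\mathcal N_i,\ \mathcal N_i^+$ | Subtree of node $i$, with and without $i$. |
| $\Pi_i$ | Lines on the path from node $i$ to the root. |
| $\Omega$ | Admissible sub-injections. |

*Parameters*

| | |
|---|---|
| $z_i=r_i+jx_i$ | Impedance of line $i$. |
| $Z_i=R_i+jX_i$ | Sum of $z_k$ over $k\in\Pi_i$, with $Z_0=0$. |
| $\bar\ell_i,\ \bar S_i$ | Limits on squared current and apparent power. |
| $v_0,\ \underline v_i,\ \bar v_i$ | Squared root voltage and squared voltage limits. |

*Variables*

| | |
|---|---|
| $s=p+jq$ | Sub-injection, i.e., the injections at $\mathcal N^+$. |
| $s_0=p_0+jq_0$ | Injection at the root. |
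| $S_i=P_i+jQ_i$ | Flow leaving node $i$ towards the root. |
| $\ell_i,\ v_i$ | Squared current and squared voltage. |
| $\hat S_i=\hat P_i+j\hat Q_i,\ \hat v_i$ | Linearized flow and squared voltage. |

For complex numbers, $a\cdot b=\mathrm{Re}\,a\,\mathrm{Re}\,b+\mathrm{Im}\,a\,\mathrm{Im}\,b$. Inequalities are componentwise, and $[a]_+=\max(a,0)$.

## I. Introduction

Optimal power flow is the basic tool for scheduling generators and flexible demand within network limits. Its ac form is nonconvex, and NP-hard even on trees [2]. For radial networks it can be relaxed to an SOCP [3], [4], which yields the globally optimal cost whenever the relaxation is exact. The known conditions for exactness, surveyed in [5], fall mainly into two groups.

The first group disposes of spurious losses by changing the injections. In [4] the loads have no upper bounds, which is unrealistic [6]. Finite bounds are treated in [7] for fixed voltage magnitudes under angle limits, and in [8] for direct current networks with negative injection lower bounds.

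The second group keeps the injections fixed. The condition of [9] allows reverse flow but has no line limits. Huang, Wu, Wang and Zhao [1] include current and capacity limits, under a condition C1 that allows only light reverse flow. They leave simultaneous active and reactive reverse flow for future work. The experiments in [10] show that imposing C1 can be very costly when generation is curtailable. In [11], [12], heavier reverse flow is handled by tightening the limits, so exactness refers to a smaller feasible set. Dai [13] combines the two groups region by region, through certificates evaluated at a KKT point. There, a line with large reverse flow can be exempted by placing controllable devices at both of its ends.

The difficulty with export congestion is that the SOCP can dissipate power behind a congested line, and so accept injections that no feasible ac state supports. This paper replaces the spurious loss by curtailment at a generator, which may be far away, while the loads stay fixed and the line limits stay unchanged. As in [1], the root cost is non-decreasing and the linearized voltages respect the upper limits. The contributions are as follows.

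(a) Exactness is proved under a condition C2 that is strictly weaker than C1. Where C1 fails, C2 needs curtailable generation and inequalities on flows, impedances and costs. It covers congestion by active reverse flow and, under a price condition, by simultaneous reverse flows.

(b) Suppose that net active generation is curtailable at no extra cost and that there is no reactive reverse flow. The networks with $r,x>0$ on which the SOCP is then always exact are characterized.

(c) For the same class of problems, exactness is proved for all impedances with $R/X\le8$, under a loading condition C3.

(d) The sufficient conditions in (b) and (c) are extended to multi-period EV planning with solar generation.

Section II describes the model, and Section III analyzes exactness. Section IV treats the multi-period problem. Section V checks the conditions on two feeders, and Section VI concludes.

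## II. Convex Relaxation of AC OPF with Curtailable Generation

### A. Convex Relaxation

The network is a tree without shunt elements, and $v_0$ is fixed. All limits are positive and finite, and $r,x\ge0$, as in the proofs of [1]. The set $\Omega$ is arbitrary; in [1] it is a box. With $i$ ranging over $\mathcal N^+$, the problem is

$$\textbf{OPF}:\quad\min\ f_0(p_0)+f_1(s)\tag{1}$$

subject to

$$S_i=s_i+\sum_{h:\pi(h)=i}(S_h-z_h\ell_h),\tag{2}$$

$$0=s_0+\sum_{h:\pi(h)=0}(S_h-z_h\ell_h),\tag{3}$$

$$v_i-v_{\pi(i)}=2z_i\cdot S_i-|z_i|^2\ell_i,\tag{4}$$

$$\ell_i=|S_i|^2/v_i,\tag{5}$$

$$\ell_i\le\bar\ell_i,\qquad |S_i|\le\bar S_i,\tag{6}$$

$$\underline v_i\le v_i\le\bar v_i,\qquad s\in\Omega.\tag{7}$$

The **SOCP** replaces (5) by

$$\ell_i\ge|S_i|^2/v_i.\tag{8}$$

Following [1], the SOCP is called *exact* if the two optimal values are equal. An infeasible problem has value $+\infty$.

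### B. Sub-Injections and Their Curtailment

The linearized flows and voltages [14] are

$$\hat S_i=\sum_{k\in\mathcal N_i}s_k,\qquad \hat v_i=v_0+2\sum_{k\in\Pi_i}z_k\cdot\hat S_k.\tag{9}$$

Line $a$ is said to be *above* line $h$ if $h\in\mathcal N_a^+$. Let $b(i,h)$ be the deepest node common to the paths from $i$ and from $\pi(h)$ to the root. Summing (2)–(4) gives

$$S_i=\hat S_i-\sum_{h\in\mathcal N_i^+}z_h\ell_h,\qquad s_0=\sum_{h\in\mathcal N^+}(z_h\ell_h-s_h),\qquad v_i=\hat v_i-\sum_{h\in\mathcal N^+}D_{ih}\ell_h,\tag{10}$$

where

$$D_{ih}=2Z_{b(i,h)}\cdot z_h+|z_h|^2\,\mathbf 1[i\in\mathcal N_h]\ \ge0.\tag{11}$$

A point of either problem is therefore determined by $(s,\ell)$. The condition of [1] reads as follows.

**C1:** The sub-injection satisfies $\hat v\le\bar v$ and

$$z_h\cdot\hat S_i\le0,\qquad\forall i\in\mathcal N^+,\ h\in\mathcal N_i^+.\tag{12}$$

Proposition 3 of [1] states that C1 implies exactness when $f_0$ is non-decreasing. The simplest setting in which this paper goes further is the following.

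**A2:** Every $s\in\Omega$ satisfies $\hat Q\le0$ and $\hat v\le\bar v$. Moreover, $s-y\in\Omega$ and $f_1(s-y)\le f_1(s)$ for every real vector $y$ with $0\le y\le[p]_+$.

Thus a node that exports active power can reduce its net export to zero at no extra cost. Loads may be fixed, and generation may be free. For a box, closure under curtailment needs only nonpositive *lower* bounds on $p$, whereas condition A1 of [1] needs nonpositive upper bounds. The inequality $\hat v\le\bar v$ is preserved by curtailment, so it may also be built into $\Omega$, as in [9].

The generator to be curtailed is found by the usual tracing of a flow to its source.

**Lemma 1:** Let (2) hold with $\ell\ge0$, and let $u\in\mathbb C$ satisfy $u\cdot z_k\ge0$ for all $k$. If $u\cdot S_a>0$, there is a node $g\in\mathcal N_a$ with $u\cdot s_g>0$ and $u\cdot S_k>0$ for all $k\in\Pi_g\setminus\Pi_a$.

*Proof:* Start at $a$ and move to a child $k$ with $u\cdot S_k>0$ as long as one exists. At the last node $g$, (2) gives $u\cdot s_g\ge u\cdot S_g>0$. ∎

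## III. Exactness Analysis

### A. The Proposed Sufficient Condition

Choose a curtailment direction $u\in\mathbb C$ with $|u|=1$, and numbers $c_h$ with $0\le c_h\le u\cdot z_h$. Put

$$d_h=z_h-c_hu,$$

and require $d_h\ne0$ whenever $z_h\ne0$. A reduction of $\ell_h$ by one unit releases the power $z_h$. The part $c_hu$ may be cancelled by curtailment, and the remainder $d_h$ travels to the root. Choose also $\theta\ge0$ such that $r_h\ge(\mathrm{Re}\,u-\theta)c_h$ for all $h$.

For a given $s$, define

$$\mathcal G_h=\{g:\ u\cdot s_g>0,\ \text{and } g\in\mathcal N_a\text{ for some line $a$ above $h$ with } z_h\cdot\hat S_a>0\}.$$

These are the net generators behind a line at which (12) fails for $h$. A *curtailment* is a real vector $y$ with $0\le y_g\le u\cdot s_g$ on $\bigcup_h\mathcal G_h$ and $y_g=0$ elsewhere.

**C2:** The sub-injection $s\in\Omega$ satisfies $\hat v\le\bar v$, and $u,c,\theta$ can be chosen as above so that

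$$d_h\cdot\hat S_i\le0,\quad d_h\cdot z_k\ge0,\qquad\forall i\in\mathcal N^+,\ h\in\mathcal N_i^+,\ k\in\mathcal N_i,\tag{13}$$

$$D_{gh}\ge2c_h\,u\cdot Z_g,\qquad\forall h\in\mathcal N^+,\ g\in\mathcal G_h,\tag{14}$$

and every curtailment $y$ satisfies

$$s-uy\in\Omega,\qquad f_1(s-uy)\le f_1(s)-L\theta\sum_g y_g.\tag{15}$$

Here $L$ is a Lipschitz constant of $f_0$. If $\theta=0$, the last term is omitted and $f_0$ need not be Lipschitz.

C1 is the case $u=1$, $c=0$, $\theta=0$. Then (13) reduces to (12), all sets $\mathcal G_h$ are empty, and (14) and (15) impose nothing.

**Proposition 1:** Let $f_0$ be non-decreasing. The SOCP is exact if C2 holds at one of its optimal solutions, or at every $s\in\Omega$.

The proposition follows from the next lemma. Its proof perturbs one slack line, as in [4], [9]. The new step is to pair this perturbation with a remote curtailment.

**Lemma 2:** Let $(s,\ell)$ be feasible for the SOCP, and let $s$ satisfy C2. Then there are a curtailment $y$ and a feasible point $(s-uy,\ell')$ of the OPF with $p_0'\le p_0+\theta\sum_g y_g$.

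*Proof:* Primes denote quantities at the point $(s-uy,\ell')$, while $\hat S$ and $\mathcal G_h$ refer to $s$. Let $\mathcal F$ be the set of pairs $(y,\ell')$ such that $y$ is a curtailment and, for all $i$,

$$v_i'\ge v_i,\qquad |S_i'|\le|S_i|,\qquad \frac{|S_i'|^2}{v_i'}\le\ell_i'\le\ell_i,\qquad \sum_g y_g\le\sum_k c_k(\ell_k-\ell_k').\tag{16}$$

The set is compact and contains $(0,\ell)$. Its points are feasible for the SOCP, because $s-uy\in\Omega$ and

$$v'\le\hat v(s-uy)\le\hat v(s)\le\bar v.$$

Take a point of $\mathcal F$ that minimizes $\sum_i\ell_i'$. Suppose that $\ell_h'>|S_h'|^2/v_h'$ for some $h$. Then $\ell_h'>0$. Also $z_h\ne0$, since otherwise $\ell_h'$ could be lowered with no other effect.

It suffices to lower $\ell_h'$ by a small $\delta>0$ in such a way that no $|S_i'|$ rises, no $v_i'$ falls, $y$ remains a curtailment, and the last inequality of (16) is kept. Then (8) persists on line $h$ by its slack and on the other lines by monotonicity, which contradicts minimality.

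*Case 1: $z_h\cdot S_i'<0$ for every line $i$ above $h$.* Keep $y$ fixed. The flows above $h$ change by $\delta z_h$, so their magnitudes fall. The other flows are unchanged, and no voltage falls, by (11).

*Case 2: some line above $h$ has $z_h\cdot S_i'\ge0$.* Let $a$ be the deepest such line. Note that

$$d_h\cdot u=u\cdot z_h-c_h\ge0,\qquad d_h\cdot z_h=|d_h|^2+c_h\,d_h\cdot u>0.$$

By (10) and (13), every line $i$ above $h$ therefore satisfies

$$d_h\cdot S_i'=d_h\cdot\hat S_i-(d_h\cdot u)\sum_{k\in\mathcal N_i}y_k-\sum_{k\in\mathcal N_i^+}(d_h\cdot z_k)\ell_k'<0.\tag{17}$$

Hence $c_h\,u\cdot S_a'=z_h\cdot S_a'-d_h\cdot S_a'>0$, so $c_h>0$ and $u\cdot S_a'>0$. Lemma 1 gives a node $g\in\mathcal N_a$ with $u\cdot s_g>y_g$ and $u\cdot S_k'>0$ on $\Pi_g\setminus\Pi_a$. By (10),

$$z_h\cdot\hat S_a\ge z_h\cdot S_a'+|z_h|^2\ell_h'>0,$$

so $g\in\mathcal G_h$.

Now lower $\ell_h'$ by $\delta$ and raise $y_g$ by $c_h\delta$. For small $\delta$, $y$ remains a curtailment, and the last inequality of (16) is kept. The flows change by

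$$\Delta S_i=\begin{cases}\delta d_h,& i\text{ above }h,\ i\in\Pi_g,\\ \delta z_h,& i\text{ above }h,\ i\notin\Pi_g,\\ -\delta c_hu,& i\text{ not above }h,\ i\in\Pi_g,\\ 0,&\text{otherwise.}\end{cases}\tag{18}$$

In each of the first three rows, $\Delta S_i\cdot S_i'<0$. The first row is (17). In the second, $i$ is deeper than $a$, because $\Pi_a\subseteq\Pi_g$. In the third, $i\in\Pi_g\setminus\Pi_a$. Thus no flow magnitude rises for small $\delta$.

By (4), the voltage changes have the increments

$$\Delta v_i-\Delta v_{\pi(i)}=2z_i\cdot\Delta S_i+\delta|z_h|^2\,\mathbf 1[i=h].$$

Follow $\Pi_g$ away from the root. The increments are nonnegative on the lines above $h$, by (13). Line $h$ may come next, with an increment of either sign. All later increments are nonpositive, since $u\cdot z_i\ge0$. The minimum of $\Delta v$ on this path is therefore attained at an end. At the ends, $\Delta v_0=0$ and

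$$\Delta v_g=\delta\,(D_{gh}-2c_h\,u\cdot Z_g)\ge0$$

by (14). Off $\Pi_g$ all increments are nonnegative. Hence no voltage falls.

Both cases are contradictory, so the minimizer satisfies (5). Finally,

$$p_0'-p_0=(\mathrm{Re}\,u)\sum_g y_g-\sum_k r_k(\ell_k-\ell_k').$$

The last sum is at least $(\mathrm{Re}\,u-\theta)\sum_g y_g$. This is trivial if $\mathrm{Re}\,u\le\theta$, and otherwise follows from the choice of $\theta$ and (16). ∎

*Proof of Proposition 1:* In Lemma 2, $f_0$ rises by at most $L\theta\sum_g y_g$, and it does not rise if $\theta=0$. By (15), $f_1$ falls by at least as much. The OPF value is thus at most the SOCP value. The opposite inequality holds for any relaxation. ∎

The minimization over $\mathcal F$ is itself an SOCP, so one further convex problem recovers the ac solution.

### B. A Necessary and Sufficient Impedance Condition

Under A2, condition C2 reduces to a test on the impedances, and this test cannot be weakened.

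**Proposition 2:** Fix a network with $r,x>0$ and a set $\mathcal G\subseteq\mathcal N^+$. The following statements are equivalent.

(i) The SOCP is exact for all limits, sets $\Omega$ and costs such that A2 holds, $f_0$ is non-decreasing, and $p_i\le0$ on $\Omega$ for $i\notin\mathcal G$.

(ii) For all $g\in\mathcal G$ and $h\in\mathcal N^+$ with $b=b(g,h)\ne0$,

$$2x_hX_b+|z_h|^2\,\mathbf 1[g\in\mathcal N_h]\ \ge\ 2r_h(R_g-R_b).\tag{19}$$

Physically, removing a spurious loss releases reactive power, which raises the voltage through the upstream reactance. Inequality (19) says that this compensates for the voltage lost by curtailing at $g$.

*Proof:* Assume (ii), and take $u=1$, $c_h=r_h$, $\theta=0$. Then $d_h=jx_h$, so (13) follows from $\hat Q\le0$. If $g\in\mathcal G_h$, then $g\in\mathcal G$ and $b(g,h)\neq0$, and (14) is (19). Condition (15) follows from A2. Proposition 1 gives (i).

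Conversely, let (19) fail for $g,h,b$, that is,

$$\Gamma:=2r_hR_g-D_{gh}>0.$$

Then $g\ne b$, so $X_g>X_b$. Normalize $v_0=1$. Choose $\tau>0$ so small that $r_h\tau\le1$, $x_h\tau\le1/2$ and

$$\eta:=\tau\Gamma-2R_gx_h^2\tau^2>0.$$

Put $\zeta=1-x_h^2\tau^2$, and define $m>0$ by $2(X_g-X_b)m=2R_g+\eta$.

For small $\varepsilon>0$, let $\Omega$ be given by $p_g\in[0,2\varepsilon]$ and $q_b=-q_g\in[0,m\varepsilon]$, with all other components zero. Take $f_0=0$ and $f_1=q_g$. The limits are

$$\bar S_b=\varepsilon,\qquad \underline v_g=1-\eta\varepsilon/2,$$

and otherwise $\bar S_i=(m+4)\varepsilon$, $\underline v_i=1/2$, $\bar v_i=2$, $\bar\ell_i=1$. A2 holds. When $q_g=-m\varepsilon$,

$$\hat v_g=1+2R_gp_g-(2R_g+\eta)\varepsilon.$$

Consider the point

$$p_g=\varepsilon(\zeta+r_h\tau),\qquad q_g=-m\varepsilon,\qquad \ell_h=\tau\varepsilon,\qquad \ell_i=\varepsilon^{3/2}\ \ (i\ne h).\tag{20}$$

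By (10), $v_g=1+o(\varepsilon)$ and $S_b=\varepsilon(\zeta-jx_h\tau)+o(\varepsilon)$, where $\zeta^2+x_h^2\tau^2<1$. All flows have magnitude at most $(2+m+\sqrt2)\varepsilon+o(\varepsilon)$, and all voltages tend to 1. The point is therefore feasible for the SOCP, whose value is $-m\varepsilon$.

At a feasible point of the OPF, (5)–(7) give $\ell=O(\varepsilon^2)$. The limit on line $b$ then gives $p_g\le\varepsilon+O(\varepsilon^2)$. If $q_g=-m\varepsilon$, it follows that

$$v_g\le\hat v_g\le1-\eta\varepsilon+O(\varepsilon^2)<\underline v_g,$$

which is impossible. The feasible set of the OPF is compact and contains $(s,\ell)=(0,0)$. Its value is thus finite and larger than $-m\varepsilon$. ∎

### C. A Sufficient Condition for Resistive Feeders

Long resistive feeders violate (19). The counterexample above uses a lower voltage limit that binds behind an exporting line. The next condition keeps the load-side limits there from binding, and in return dispenses with (19).

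Call line $a$ *exporting* if $\hat P_a>0$ for some $s\in\Omega$. Let $\mathcal B$ be the union of the sets $\mathcal N_a^+$ over the exporting lines. Let $\underline s$ be a lower bound of $\Omega$, and let $(\check S,\check v)$ be the values of (10) at $(\underline s,\bar\ell)$. Then $S\ge\check S$ and $v\ge\check v$ whenever $s\in\Omega$ and $\ell\le\bar\ell$.

**C3:** Every line has $x_i>0$ and $r_i\le8x_i$. For every $i\in\mathcal B$,

$$\check v_i\ge\underline v_i,\qquad \min(\check P_i,\check Q_i)\ge-\frac{\Lambda_i}{\sqrt2},\qquad\text{where }\Lambda_i=\min\Big(\bar S_i,\sqrt{\bar\ell_i\check v_i}\Big).\tag{21}$$

Moreover, there are bounds $M_i\ge|S_i|$, $i\in\mathcal B$, valid on the feasible set of the SOCP, such that for every $i\in\mathcal B$,

$$\sum_{h:\pi(h)=i}M_h\le M_i,\qquad \sum_{k\in\Pi_i\cap\mathcal B}|z_k|M_k<\frac w{10},\qquad\text{where }w=\min_{k\in\mathcal B}\check v_k.\tag{22}$$

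Condition (21) says that $\mathcal B$ can carry its peak load, with a margin, without help from net exports. Line limits may still be reached by reverse flow, and outside $\mathcal B$ the line limits and lower voltage limits are arbitrary. One may always try $M_i=\max(\bar S_i,\sum_{\pi(h)=i}M_h)$. With this choice, C3 is checked by a few sweeps of the tree once $\mathcal B$ is known.

**Proposition 3:** Let $f_0$ be non-decreasing. The SOCP is exact if A2 and C3 hold.

The proof shows that losses have a positive price on every line, a strategy known from [13], [15]. The prices are produced by a quadratic penalty, as in [16], so no constraint qualification is needed.

*Proof:* Fix a feasible point $(s^*,\ell^*)$ of the SOCP, with root injection $p_0^*$. It suffices to find a feasible point of the OPF with $s=s^*-y$, $0\le y\le[p^*]_+$ and $p_0\le p_0^*$.

*Step 1: Penalization.* Define

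$$\Phi=[p_0-p_0^*]_+^2+\sum_i\Big(\big[|S_i|^2/v_i-\ell_i\big]_+^2+\big[|S_i|^2-\bar S_i^2\big]_+^2+[\underline v_i-v_i]_+^2\Big).$$

For $K=1,2,\dots$, minimize $q_0+K\Phi$ over the compact set of pairs $(y,\ell)$ with

$$0\le y\le[p^*]_+,\qquad 0\le\ell\le\bar\ell,\qquad v\ge\underline v/2.$$

Since $\Phi(0,\ell^*)=0$ and $q_0$ is bounded, $\Phi\to0$ along the minimizers. By A2, a subsequence converges to a feasible point of the SOCP with $p_0\le p_0^*$.

Add a small multiple of the cardinality $|\mathcal N_i|$ to each $M_i$, so that (22) still holds. For large $K$ in the subsequence, the minimizer then has $|S_i|\le M_i$ on $\mathcal B$ and $v>\underline v/2$. Fix such a minimizer. It will be shown that

$$\ell_h\le|S_h|^2/v_h\qquad\text{for all }h.\tag{23}$$

The limit point then satisfies (5), which proves the proposition.

*Step 2: Prices.* At the minimizer, $q_0+K\Phi$ has the same gradient as

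$$H=q_0+\alpha p_0+\sum_i\Big(\gamma_i\big(|S_i|^2/v_i-\ell_i\big)+\tfrac12\sigma_i|S_i|^2-\nu_iv_i\Big).$$

The constants $\alpha,\gamma_i,\sigma_i,\nu_i$ are nonnegative, and each is positive only if the corresponding term of $\Phi$ is positive. Put

$$\rho_i=\frac{2\gamma_i}{v_i}+\sigma_i,\qquad \mu_i=\sum_{k\in\mathcal N_i}\Big(\frac{\gamma_k|S_k|^2}{v_k^2}+\nu_k\Big),$$

and define

$$\lambda_0=\alpha+j,\qquad \lambda_i=\lambda_{\pi(i)}+2\mu_iz_i-\rho_iS_i,\qquad \beta_i=\lambda_{\pi(i)}\cdot z_i+\mu_i|z_i|^2.\tag{24}$$

Eliminating $dv$ by (4) gives

$$dH=\lambda_0\cdot ds_0-\sum_i(\lambda_i-\lambda_{\pi(i)})\cdot dS_i+\sum_i(\mu_i|z_i|^2-\gamma_i)\,d\ell_i.$$

By (10), $\partial H/\partial y_g=\mathrm{Re}\,\lambda_g$ and $\partial H/\partial\ell_h=\beta_h-\gamma_h$. Minimality therefore implies

$$p_g>0\Rightarrow\mathrm{Re}\,\lambda_g\ge0,\qquad \ell_h<\bar\ell_h\Rightarrow\gamma_h\le\beta_h,\qquad \ell_h>0\Rightarrow\gamma_h\ge\beta_h.\tag{25}$$

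If $\beta_h>0$, then $\ell_h=0$ or $\gamma_h>0$, and (23) holds in both cases.

Since $Q\le\hat Q\le0$, $\mathrm{Im}\,\lambda$ is non-decreasing away from the root, and so is at least 1. As $r_h\le8x_h$ and $x_h>0$, all $\beta_h$ are positive once

$$-\mathrm{Re}\,\lambda_i<\tfrac18\,\mathrm{Im}\,\lambda_i\qquad\text{for every node }i.\tag{26}$$

*Step 3: Reduction to an exporting line.* Suppose that $\mathrm{Re}\,\lambda_i<0$. On the path from the root to $i$, let $a$ be the first node at which $\mathrm{Re}\,\lambda$ is smallest. Then $a\neq0$ and $\mathrm{Re}\,\lambda_a<\mathrm{Re}\,\lambda_{\pi(a)}$, so $P_a>0$ by (24). Hence $a$ is exporting and $\mathcal N_a^+\subseteq\mathcal B$. With $J=\mathrm{Im}\,\lambda_a\le\mathrm{Im}\,\lambda_i$, it is enough to prove $-\mathrm{Re}\,\lambda_a<J/8$.

Call $k\in\mathcal N_a^+$ *congested* if $|S_k|>\Lambda_k$, and *free* otherwise. Condition (21) has three consequences.

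- $\nu_k=0$ for all $k\in\mathcal N_a^+$.
- A congested line has $P_k>|Q_k|$, because $|Q_k|\le\Lambda_k/\sqrt2$ and $P_k\ge-\Lambda_k/\sqrt2$.
- A free line has $\sigma_k=0$, and also $\gamma_k=0$ if $\ell_k=\bar\ell_k$. By (25), it satisfies $\rho_k\le2[\beta_k]_+/w$.

For nonnegative weights $\xi_k$, let $\|\xi_k\|$ be their largest sum over a path $\Pi_g\setminus\Pi_a$ with $g\in\mathcal N_a$. Put

$$E=\big\|2\mu_k|z_k|\big\|,\qquad U=\big\|\rho_k|S_k|\,\mathbf 1[k\text{ free}]\big\|,\qquad C=\big\|\rho_kP_k\,\mathbf 1[k\text{ congested}]\big\|.$$

*Step 4: Estimates.* Apply Lemma 1 with $u=1$ at $a$, and sum (24) along the resulting path. By (25), $0\le\mathrm{Re}\,\lambda_g\le\mathrm{Re}\,\lambda_a+E$.

Next, if $C>0$, take a path attaining $C$, cut it after its last congested line, and continue it by Lemma 1. At its end $g$, one has $0\le\mathrm{Re}\,\lambda_g\le\mathrm{Re}\,\lambda_a+E+U-C$. Therefore

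$$-\mathrm{Re}\,\lambda_a\le E,\qquad C\le E+U.\tag{27}$$

For $k\in\mathcal N_a^+$, one has $\lambda_a\cdot z_k\le J|z_k|$. Also $-S_h\cdot z_k\le P_h|z_k|$ for every congested $h$. Summing (24) from $a$ gives $\beta_k\le|z_k|(J+E+U+C)$. The bound on $\rho_k$ for free lines and (22) now yield

$$5U\le J+E+U+C.\tag{28}$$

By induction from the leaves and the first part of (22), $\sum_{h\in\mathcal N_k}\xi_hM_h$ is at most $M_k$ times the largest sum of $\xi$ over a downward path starting with $k$. Taking $\xi_h=\rho_h|S_h|$ gives

$$\mu_k\le\frac1{2w}\sum_{h\in\mathcal N_k}\rho_h|S_h|M_h\le\frac{M_k}{2w}\big(U+\sqrt2\,C\big).$$

With the second part of (22),

$$10E\le U+\tfrac32C.\tag{29}$$

Substituting $C\le E+U$ in (28) and (29) gives $3U\le J+2E$ and $17E\le5U$. Hence $E\le5J/41<J/8$. By (27), this proves (26). ∎

### D. Discussion on the Conditions

Under A2, the proofs for both (19) and C3 establish the following property, which does not involve the costs.

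**Property R:** For every feasible point $(s,\ell)$ of the SOCP, the OPF has a feasible point with sub-injection $s-y$, $0\le y\le[p]_+$, and no larger $p_0$.

The injection regions of the two problems therefore coincide after they are extended upwards in all active components, including $p_0$. This common set is convex if $\Omega$ is convex.

The sub-injection regions themselves need not coincide, in contrast with [1]. Let $r,x>0$, let $b$ be a child of the root, and let $h$ be a child of $b$. Use the construction of Proposition 2 with $g=b$, $m=0$ and $\underline v_b=1/2$. Inequality (19) holds for $\mathcal G=\{b\}$. Yet (20) is feasible for the SOCP with

$$p_b=\varepsilon(1+r_h\tau-x_h^2\tau^2),$$

while the OPF requires $p_b\le\varepsilon+O(\varepsilon^2)$. For small fixed $\tau$ and then small $\varepsilon$, the regions differ.

The same example shows that three requirements of A2 cannot simply be deleted.

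- *Curtailability.* If $p_b$ is fixed at the value above, only the SOCP is feasible.
- *Monotone cost.* The cost $f_1=-p_b$ produces a gap.
- *No reactive reverse flow.* Fix $q_b=\varepsilon/2$ and minimize $p_0$. The OPF value is at least $-\sqrt3\varepsilon/2-O(\varepsilon^2)$. In (20), one may now take $\zeta>\sqrt3/2$ with $\zeta^2+(1/2-x_h\tau)^2<1$, which gives $p_0=-\zeta\varepsilon+o(\varepsilon)$.

C2 contains C1. It is not claimed that C2 or C3 contains the conditions of [9], [11]–[13], which also apply to generation that cannot be curtailed.

## IV. AC OPF for Multi-Period EV Planning with Solar Generation

In period $t$, let $e_{it}\ge0$ be the total EV charging power at node $i$, and let $\phi_{it}\in[0,\bar\phi_{it}]$ be the solar output. Let $s^d_{it}\ge0$ be the fixed complex demand. Then

$$s_{it}=\phi_{it}-e_{it}-s^d_{it}.$$

The schedule $e$ is restricted to an arbitrary set, which can express energy requirements, availability and discrete charging levels. The problem is

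$$\textbf{OPF-EV}:\quad\min\ F(e)+\sum_t\big(f_{0t}(p_{0t})+f_{1t}(\phi_t)\big),$$

subject to (2)–(6) and the voltage limits in each period. The **SOCP-EV** uses (8) in place of (5).

**Proposition 4:** Let all $f_{0t}$ and $f_{1t}$ be non-decreasing, and let $\hat v\le\bar v$ for all admissible $(e,\phi)$. Suppose that in each period either C3 holds, or $r,x>0$ and (19) holds with $\mathcal G$ the set of solar nodes. Then the SOCP-EV is exact.

*Proof:* In each period, $\hat Q\le0$ and $[p_{it}]_+\le\phi_{it}$. Any reduction $0\le y\le[p_t]_+$ can thus be realized by lowering $\phi_t$ alone, and Property R holds for that period. Apply it to each period of a feasible point of the SOCP-EV. The schedule $e$ is unchanged, so all intertemporal constraints still hold, and no cost term rises. ∎

## V. Case Studies

The hypotheses are checked here by direct calculation; no simulation is involved. Both feeders operate at 11 kV with limits of $\pm5\%$. In kV², $v_0=121$, $\underline v\approx109.2$ and $\bar v\approx133.4$.

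### A. Active Reverse Flow

Table I lists the feeder studied in [1].

**Table I. Line data in ohms, from [1]**

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\pi(i)$ | 0 | 1 | 1 | 3 | 3 | 5 | 5 | 7 | 7 | 7 | 10 | 10 |
| $r_i$ | .176 | .4 | .22 | .4 | .264 | .4 | .176 | .4 | .48 | .22 | .4 | .44 |
| $x_i$ | .52 | 2.4 | .66 | 2.4 | .64 | 2.4 | .56 | 2.6 | 2.8 | .6 | 2.44 | 2.8 |

Inequality (19) follows from $(x_h/r_h)X_b\ge R_g-R_b$, and every line has $x/r\ge2.42$. There are three cases.

- If $b\ne1$, then $b\in\mathcal N_3$, so $X_b\ge1.18$ and $R_g-R_b\le1.1$.
- If $b=1$ and $g\in\{1,2\}$, then $X_b=0.52$ and $R_g-R_b\le0.4$.
- If $b=1$ and $g\in\mathcal N_3$, then $h\in\{2,3\}$, so $(x_h/r_h)X_b\ge1.56$ and $R_g-R_b\le1.32$.

Thus (19) holds for every placement of generators.

For example, allow net exports of up to 2, 2, 1.1 and 1.1 MW at nodes 4, 6, 8 and 9, with $q\le0$. Their total exceeds the 6.1 MVA rating of line 3, and $\hat v<132.9$. If these exports are curtailable at no extra cost and $f_0$ is non-decreasing, the SOCP is exact.

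By comparison, the peak reactive demand in [1] is 0.571 Mvar. Condition (12) with $i=1$ and $h=5$ then limits $\hat P_1$ to less than 1.39 MW.

### B. Simultaneous Active and Reactive Reverse Flow

On the same feeder, let all loads and generators operate with $q=0.1p$, and let the generators be curtailable at this power factor. With the export bounds above, $\hat v<132.9$ still holds. Take $u=(1+0.1j)/\sqrt{1.01}$ and $c_h=u\cdot z_h$. Each $d_h$ is a positive multiple of $ju$, so (13) holds.

Condition (14) follows from (19) for the rotated data $r'=r+0.1x$ and $x'=x-0.1r$, which satisfy $x'/r'\ge1.87$. The first two cases above become $1.87\times1.14\ge1.56$ and $1.87\times0.50\ge0.64$. In the third case, $R_g'-R_1'\le1.846$. The two sides of (19) are then bounded by $2.371\ge2.363$ for $h=2$, and by $1.129\ge1.056$ for $h=3$.

Since $x/r\le6.5$, one may take $\theta=0.39\,\mathrm{Re}\,u$. Proposition 1 therefore applies when each generator's marginal cost is at least 39% of the largest marginal cost at the substation. This includes loss minimization, and constant $f_0$ with non-decreasing generation costs.

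### C. A Resistive Feeder

Consider a path of 20 lines, each with $z=0.1+0.05j$ ohm, $\bar S=4$ MVA and $\bar\ell=16/121$ (MVA/kV)². Each node has $p_i\in[-0.1,0.25]$ MW and $q_i\in[-0.03,0]$ Mvar. The available export of 5 MW exceeds the rating, and $\hat v\le131.5$. C1 allows at most 0.3 MW of export, and (19) fails for $g=20$, $h=2$.

Here $\mathcal B=\{2,\dots,20\}$. On this set, $\check v_i\ge115.5$, $\min(\check P_i,\check Q_i)\ge-2.14$ and $\Lambda_i/\sqrt2\ge2.76$. With $M_i=4$, the path sums in (22) are at most $8.5<11.55$. Hence C3 holds, and the SOCP is exact for all non-decreasing costs.

## VI. Conclusion

Line limits reached by reverse power flow need not destroy the exactness of the SOCP relaxation when net generation can be curtailed. Condition C2 extends the theorem of [1] to this situation, including simultaneous active and reactive reverse flow under a price condition. Under A2 and with $r,x>0$, inequality (19) characterizes the networks and generator placements that are exact for all limits. Condition C3 covers resistive feeders that carry their own load with a margin; its constants are not claimed to be optimal.

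All results retain a non-decreasing root cost and the bound $\hat v\le\bar v$. Removing the latter, and extending C3 to reactive reverse flow, are not addressed here.

## References

[1] S. Huang, Q. Wu, J. Wang, and H. Zhao, "A sufficient condition on convex relaxation of AC optimal power flow in distribution networks," *IEEE Trans. Power Syst.*, vol. 32, no. 2, 2017.

[2] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, vol. 31, no. 1, 2016.

[3] R. A. Jabr, "Radial distribution load flow using conic programming," *IEEE Trans. Power Syst.*, vol. 21, no. 3, 2006.

[4] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification—Part I," *IEEE Trans. Power Syst.*, vol. 28, no. 3, 2013.

[5] S. H. Low, "Convex relaxation of optimal power flow—Part II: Exactness," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 2, 2014.

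[6] K. Christakou, D.-C. Tomozei, J.-Y. Le Boudec, and M. Paolone, "AC OPF in radial distribution networks—Parts I, II," arXiv:1503.06809, 2015.

[7] J. Lavaei, D. Tse, and B. Zhang, "Geometry of power flows and optimization in distribution networks," *IEEE Trans. Power Syst.*, vol. 29, no. 2, 2014.

[8] L. Gan and S. H. Low, "Optimal power flow in direct current networks," *IEEE Trans. Power Syst.*, vol. 29, no. 6, 2014.

[9] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, no. 1, 2015.

[10] L. Bobo, A. Venzke, and S. Chatzivasileiadis, "Second-order cone relaxations of the optimal power flow for active distribution grids," arXiv:2001.00898, 2020.

[11] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, "An exact convex formulation of the optimal power flow in radial distribution networks including transverse components," *IEEE Trans. Autom. Control*, vol. 63, no. 3, 2018.

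[12] W. Liu and M. Paolone, "Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks," arXiv:2610.27897, 2026.

[13] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[14] M. E. Baran and F. F. Wu, "Optimal capacitor placement on radial distribution systems," *IEEE Trans. Power Del.*, vol. 4, no. 1, 1989.

[15] S. Sojoudi and J. Lavaei, "Physics of power networks makes hard optimization problems easy to solve," in *Proc. IEEE PES General Meeting*, 2012.

[16] E. J. McShane, "The Lagrange multiplier rule," *Amer. Math. Monthly*, vol. 80, no. 8, 1973.
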